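# The Number of Uniform Perturbations Needed to Detect Semicoercivity

Claude

*Autonomous unpublished manuscript*

Let $\Phi$ be a proper convex lower semicontinuous functional on a real reflexive Banach space, and let $f$ be a continuous linear form. By a theorem of Adly, Ernst and Théra, $\Phi-f$ is semicoercive exactly when $\Psi-f$ has a minimizer for every small uniform perturbation $\Psi$ of $\Phi$ in the same class. We prove that the least number of perturbations which make this test valid for all $f$ at once is $1$, $2$ or $\aleph_1$, and we read off its value from the domain of $\Phi^*$. In the third case, in a Hilbert space, we also obtain a sharp finite version. For $f$ ranging over a bounded open set which meets that domain, the number of perturbations needed so that one of the problems always has no minimizer of norm at most $R$ is of order $R^2$.

*Keywords:* convex analysis, semicoercive functional, uniform perturbation, range of the subdifferential, Attouch–Brezis condition

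*2020 Mathematics Subject Classification:* 49J27, 49K40, 46N10

## 1. Introduction

In what follows $X$ is a real reflexive Banach space with dual $X^*$, and $\Gamma_0(X)$ is the class of proper convex lower semicontinuous functionals $X\to\mathbb R\cup\{+\infty\}$. A functional is *coercive* if its sublevel sets are bounded. It is *semicoercive* if it is invariant under the translations of some closed subspace $V$ and induces a coercive functional on $X/V$. For $\Phi\in\Gamma_0(X)$ and $\varepsilon>0$ we put

$$\mathcal U_\varepsilon(\Phi)=\{\Psi\in\Gamma_0(X):\ \Phi-\varepsilon\le\Psi\le\Phi+\varepsilon\}.$$

The members of these sets are the *uniform perturbations* of $\Phi$.

In variational problems the energy $\Phi$ is usually fixed, and one minimizes $\Phi-f$ for a variable *load* $f\in X^*$. Three sets of loads then appear:

$$\begin{aligned}
\mathcal D(\Phi)&=\{f:\ \Phi-f\text{ is bounded from below}\}=\operatorname{Dom}\Phi^*,\\
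\mathcal R(\Phi)&=\{f:\ \operatorname{argmin}(\Phi-f)\ne\emptyset\},\\
\mathcal S(\Phi)&=\{f:\ \Phi-f\text{ is semicoercive}\}.
\end{aligned}$$

The characterization of Adly, Ernst and Théra [1, Theorems 4.1 and 4.2] amounts to the formula

$$\mathcal S(\Phi)=\bigcap_{\Psi\in\mathcal U_\varepsilon(\Phi)}\mathcal R(\Psi).\tag{1}$$

Their proof builds a new perturbation for each load. We determine how far the intersection in (1) can be reduced. Let $\tau_\varepsilon(\Phi)$ be the least cardinality of a nonempty family $\mathcal T\subset\mathcal U_\varepsilon(\Phi)$ such that $\mathcal S(\Phi)=\bigcap_{\Psi\in\mathcal T}\mathcal R(\Psi)$.

Write $\operatorname{ri}$ for the interior relative to the closed affine hull. Every $\Phi$ is of exactly one of the following types.

- *Type I:* $\operatorname{ri}\mathcal D(\Phi)\neq\emptyset$.
- *Type II:* the affine hull of $\mathcal D(\Phi)$ is not closed.
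- *Type III:* this affine hull is closed, but $\operatorname{ri}\mathcal D(\Phi)=\emptyset$.

Only type I occurs in finite dimension. Familiar functionals on Hilbert spaces show all three.

(i) On a bounded smooth domain $\Omega$, the functional $\int_\Omega|\nabla v|^2$ on $H^1(\Omega)$ is of type I.

(ii) The functional $\int_{\mathbb R^d}|\nabla v|^2$ on $H^1(\mathbb R^d)$ is of type II, because $\mathcal D(\Phi)$ is a proper dense subspace. So is the indicator functional of $\{x\in\ell^2:|x_n|\le1\ \forall n\}$, for which $\mathcal D(\Phi)=\ell^1$.

(iii) The unilateral energy $\int_0^1(v^+)^2$ on $L^2(0,1)$ is of type III, because $\mathcal D(\Phi)$ is the positive cone. So is the indicator functional of $\{x\in\ell^2:0\le x_n\le1\ \forall n\}$, for which $\mathcal D(\Phi)=\{f\in\ell^2:f^+\in\ell^1\}$.

We prove (Theorem 4.2) that, for every $\varepsilon>0$,

$$\tau_\varepsilon(\Phi)=1\ \text{ in type I},\qquad \tau_\varepsilon(\Phi)=2\ \text{ in type II},\qquad \tau_\varepsilon(\Phi)=\aleph_1\ \text{ in type III}.$$

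Here $\aleph_1$ is the first uncountable cardinal. Neither separability nor the continuum hypothesis is assumed. In the examples (iii), no load is solvable for all small perturbations, and yet any sequence of perturbations is simultaneously solvable for a set of loads dense in $\mathcal D(\Phi)$.

Theorem 4.11 of [1] shows that, for one solvable non-semicoercive problem, one perturbation removes all minimizers from a given ball. When $X$ is a Hilbert space and $\Phi$ is of type III, we find the cost of doing this for all loads of a bounded open set meeting $\mathcal D(\Phi)$. For the ball of radius $R$, a number of perturbations of order $R^2$ is necessary and sufficient (Theorem 4.5).

Later work carried the ideas of [1] to variational inequalities [2], to well-positioned sets and functions [3, 11], and to linear forms on perturbed convex sets [6]. In the stability results of this literature the perturbation may depend on the load. To our knowledge, the size of a family serving all loads has not been studied. Our lower bounds start from the sum rule of Attouch and Brezis [4] and the density theorem of Brøndsted and Rockafellar [5]. Our result for type II is a converse to what these two theorems give together; for a different necessity result on qualification conditions, see [7]. It is also a nonlinear analogue of von Neumann's theorem on operator ranges with trivial intersection (see [8]). The results of [1] are not used in the proofs, so we also obtain a new proof of (1).

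Section 2 translates the problem into one about subdifferentials of conjugate functions. Section 3 contains the two statements which govern type III. The main results are proved in Section 4, and Section 5 gives some consequences and open questions.

## 2. Background and preliminary reductions

We use four classical facts, all of which may be found in [15]. The spaces involved are reflexive.

**(A)** Conjugation is an order-reversing bijection from $\Gamma_0(X)$ onto $\Gamma_0(X^*)$. It maps $\mathcal U_\varepsilon(\Phi)$ onto $\mathcal U_\varepsilon(\Phi^*)$, and $\operatorname{argmin}(\Psi-f)=\partial\Psi^*(f)$.

**(B)** (Moreau, Rockafellar) For $\Psi\in\Gamma_0(X)$, the functional $\Psi-f$ is coercive if and only if $f\in\operatorname{int}\operatorname{Dom}\Psi^*$. If it is not coercive, then by convexity every nonempty set $\{\Psi-f<c\}$ is unbounded.

**(C)** (Brøndsted, Rockafellar [5]) For $G\in\Gamma_0(Y)$, the set $\operatorname{Dom}\partial G=\{y:\partial G(y)\ne\emptyset\}$ is dense in $\operatorname{Dom}G$.

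**(D)** (Sandwich theorem) If a proper convex function, not necessarily lower semicontinuous, majorizes a finite continuous concave function, then a continuous affine function lies between them.

For a convex function $G$, let $|\partial G|(y)$ be the least norm of an element of $\partial G(y)$, with value $+\infty$ if this set is empty. When $G(y)$ is finite, (D) gives

$$G(z)\ge G(y)-K\|z-y\|\quad\forall z\qquad\Longrightarrow\qquad|\partial G|(y)\le K.\tag{2}$$

The following lemma is standard.

**Lemma 2.1.** *For every uniform perturbation $\Psi$ of $\Phi\in\Gamma_0(X)$,*
$$\operatorname{ri}\mathcal D(\Phi)=\mathcal S(\Phi)\subset\mathcal R(\Psi)\subset\mathcal D(\Phi).$$

**Proof of Lemma 2.1.** For the equality it suffices to consider the load $0$. Suppose that $\Phi$ is invariant under a closed subspace $V$. Then $\mathcal D(\Phi)\subset V^\perp=(X/V)^*$, and the conjugate of the quotient functional is the restriction of $\Phi^*$ to $V^\perp$. By (B), the quotient functional is coercive exactly when $\mathcal D(\Phi)$ is a neighbourhood of $0$ in $V^\perp$. So semicoercivity implies $0\in\operatorname{ri}\mathcal D(\Phi)$.

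Conversely, let $0\in\operatorname{ri}\mathcal D(\Phi)$, and let $V$ be the annihilator of $\mathcal D(\Phi)$. Then $\Phi=\Phi^{**}$ is $V$-invariant and $V^\perp$ is the closed affine hull of $\mathcal D(\Phi)$. Hence $\Phi$ is semicoercive.

By (A), $\mathcal D(\Psi)=\mathcal D(\Phi)$, and so $\mathcal S(\Psi)=\mathcal S(\Phi)$. The inclusions follow, since semicoercive members of $\Gamma_0(X)$ have minimizers. □

We now normalize the problem. Choose $f_0\in\mathcal R(\Phi)$ and $x_0\in\operatorname{argmin}(\Phi-f_0)$; by (C), the possible $f_0$ are dense in $\mathcal D(\Phi)$. Let $Y$ be the closed linear span of $\mathcal D(\Phi)-f_0$, which is a reflexive space, and put

$$F(y)=\Phi^*(f_0+y)-\Phi^*(f_0)-\langle x_0,y\rangle,\qquad y\in Y.$$

Then $F\in\Gamma_0(Y)$ and $F\ge0=F(0)$. By (A), the formula

$$G(y)=\Psi^*(f_0+y)-\Phi^*(f_0)-\langle x_0,y\rangle\tag{3}$$

defines a bijection $\Psi\mapsto G$ from $\mathcal U_\varepsilon(\Phi)$ onto $\mathcal U_\varepsilon(F)$, and $\Psi\le\Phi$ if and only if $G\ge F$. A point $x$ minimizes $\Psi-f_0-y$ exactly when the restriction of $x-x_0$ to $Y$ belongs to $\partial G(y)$. By the Hahn–Banach theorem,

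$$\mathcal R(\Psi)=f_0+\operatorname{Dom}\partial G,\qquad
\operatorname{dist}\big(x_0,\operatorname{argmin}(\Psi-f_0-y)\big)=|\partial G|(y).\tag{4}$$

The distance is attained whenever it is finite.

For the rest of the paper we write

$$C=\operatorname{Dom}F,\qquad C_r=\{y:\ \|y\|\le r,\ F(y)\le r\},\qquad W=C_1-C_1,\qquad E=\operatorname{span}C.$$

The sets $C_r$ and $W$ are convex and weakly compact. Since $F(0)=0$, we have $C_r\subset rC_1\subset rW$ for $r\ge1$. Thus $E=\bigcup_n nW$, and $E$ is dense in $Y$. With interiors taken in $Y$, the three types become:

- type I: $\operatorname{int}C\ne\emptyset$;
- type II: $E\ne Y$;
- type III: $E=Y$ and $\operatorname{int}C=\emptyset$.

## 3. Convex functions whose domain spans the space

In this section we assume that $E=Y$. By Baire's theorem there is $\rho>0$ such that

$$\{y\in Y:\|y\|\le\rho\}\subset C_1-C_1.\tag{5}$$

The next theorem separates countable from uncountable families of perturbations.

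**Theorem 3.1.** *Assume that $E=Y$.*

(i) *For every sequence $(G_k)_{k\geq1}$ of uniform perturbations of $F$, of arbitrary sizes, the set $\bigcap_k\operatorname{Dom}\partial G_k$ is dense in $C$.*

(ii) *If $\operatorname{int}C=\emptyset$ and $0<\delta\le1$, there are functions $G_s\in\Gamma_0(Y)$, $s\in[0,1]$, with $F\le G_s\le F+\delta$, such that each $y\in Y$ belongs to $\operatorname{Dom}\partial G_s$ for at most countably many $s$.*

We need three lemmas. The first is a quantitative special case of the Attouch–Brezis sum rule [4]. What matters is that its bound does not depend on the way the sum is split. For $x\in Y^*$ and $y\in Y$ put

$$\kappa(x,y)=\frac{4+\|x\|(1+\|y\|)}{\rho}.$$

**Lemma 3.2.** *Let $P,H:Y\to\mathbb R\cup\{+\infty\}$ be convex and at most $2$ on $C_1$. If $P(y)\ge0$, $H(y)\ge0$ and $x\in\partial(P+H)(y)$, then $|\partial P|(y)\le\kappa(x,y)$.*

**Proof of Lemma 3.2.** Let $z\ne y$ and $t=\|z-y\|/\rho$. By (5), $z-y=t(a-b)$ with $a,b\in C_1$. Consider the point

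$$v=\frac{z+tb}{1+t}=\frac{y+ta}{1+t}.$$

Convexity gives $(1+t)P(v)\le P(z)+2t$ and $(1+t)H(v)\le H(y)+2t$. The subgradient inequality gives

$$\begin{aligned}(1+t)(P+H)(v)&\ge(1+t)(P+H)(y)+t\langle x,a-y\rangle\\&\ge P(y)+H(y)-t\|x\|(1+\|y\|).\end{aligned}$$

Therefore $P(z)\ge P(y)-\kappa(x,y)\|z-y\|$, and (2) applies. □

**Lemma 3.3.** *Let $p:Y\to\mathbb R$ be convex and continuous, let $w>0$, and let $H\ge0$ be convex with $\operatorname{Dom}H=C$. Suppose that*
$$G:=w\max(F,p)+H\le F+1.$$
*If $F(y)<p(y)$ and $x\in\partial G(y)$, then $w\,|\partial p|(y)\le\kappa(x,y)$.*

**Proof of Lemma 3.3.** Let $z\in C$ and $y_t=y+t(z-y)$. Since $F(y_t)\le F(y)+t(F(z)-F(y))$ and $p$ is continuous, we have $F(y_t)<p(y_t)$ for small $t\ge0$. So $G=wp+H$ at these points. By convexity of $wp+H$, for small $t>0$,

$$(wp+H)(z)-(wp+H)(y)\ge\frac{G(y_t)-G(y)}t\ge\langle x,z-y\rangle.$$

Hence $x\in\partial(wp+H)(y)$. Both $wp$ and $H$ are nonnegative at $y$, and both are majorized by $G$, which is at most $2$ on $C_1$. Lemma 3.2 gives the result. □

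By the *slope* of a continuous affine function we mean the norm of its linear part.

**Lemma 3.4.** *Suppose that $\operatorname{int}C=\emptyset$. For every $y\in C$ and $\Lambda>0$ there is a continuous affine function $\ell\le F$ of slope $\Lambda$ with $\ell(y)>-1$.*

**Proof of Lemma 3.4.** The convex set $\{x\in Y^*:F^*(x)-\langle x,y\rangle<1\}$ contains $0$, because $F^*(0)=0$. It is unbounded by (B), so it contains a point $x$ of norm $\Lambda$. Take $\ell=\langle x,\cdot\rangle-F^*(x)$. □

**Proof of Theorem 3.1.** (i) After adding constants, we may assume that $F\le G_k\le F+c_k$ with $c_k>0$. Choose $w_k>0$ with $\sum_{k\ge1}w_k<1$ and $\sum_{k\ge1}w_kc_k\le1$. Put $w_0=1-\sum_{k\ge1}w_k$ and

$$S=w_0F+\sum_{k\ge1}w_kG_k.$$

All terms are nonnegative, so $S\in\Gamma_0(Y)$, and $F\le S\le F+1$. Let $y\in\operatorname{Dom}\partial S$. Apply Lemma 3.2 with $P=w_kG_k$ and with $H$ equal to the sum of the other terms. It shows that $y\in\operatorname{Dom}\partial G_k$ for every $k$. By (C), such points $y$ are dense in $C$.

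(ii) We use maxima of very steep affine functions. A subgradient will exist only where two of them take the same value, and the parameter $s$ will move these ties.

Put $w_n=\delta2^{-n}/(n+2)$ for $n\ge1$, and $w_0=1-\sum_{n\ge1}w_n>0$. The sets $\{\ell>-1\}$ are weakly open and $C_n$ is weakly compact. By Lemma 3.4 there are therefore finitely many affine minorants $\ell_{n,1},\dots,\ell_{n,m_n}$ of $F$, all of slope $n/w_n$, whose maximum exceeds $-1$ at every point of $C_n$. For $s\in[0,1]$ define

$$p_{n,s}=n+2+\max_{1\le i\le m_n}\Big(\ell_{n,i}-\frac{s\,i}{m_n}\Big),\qquad
G_s=w_0F+\sum_{n\ge1}w_n\max(F,p_{n,s}).$$

Since $p_{n,s}\le F+n+2$, we have $G_s\in\Gamma_0(Y)$ and $F\le G_s\le F+\delta$. Moreover $p_{n,s}>n\ge F$ on $C_n$.

Suppose that $x\in\partial G_s(y)$. Choose $n>\kappa(x,y)$ with $y\in C_n$. Lemma 3.3 gives $|\partial p_{n,s}|(y)<n/w_n$. If the maximum defining $p_{n,s}(y)$ were attained at a single index, then $p_{n,s}$ would be affine of slope $n/w_n$ near $y$, which is impossible. So it is attained at two indices $i\ne j$, and

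$$s=m_n\,\frac{\ell_{n,i}(y)-\ell_{n,j}(y)}{i-j}.$$

For fixed $y$, the right-hand side takes only countably many values as $n,i,j$ vary. □

## 4. The main results

We first state that a one-parameter family always suffices in (1).

**Theorem 4.1.** *Let $X$ be a real reflexive Banach space, $\Phi\in\Gamma_0(X)$ and $\varepsilon>0$. There are functionals $\Psi_s\in\Gamma_0(X)$, $s\in[0,1]$, with $\Phi-\varepsilon\le\Psi_s\le\Phi$ and the following property. For every $f\in X^*$ such that $\Phi-f$ is not semicoercive, the set*
$$\{s\in[0,1]:\ \operatorname{argmin}(\Psi_s-f)\ne\emptyset\}$$

(a) *is empty, if $\Phi$ is of type I;*

(b) *has at most one element, if $\Phi$ is of type II;*

(c) *is at most countable, if $\Phi$ is of type III.*

Together with Theorem 3.1(i), this determines $\tau_\varepsilon$.

**Theorem 4.2 (Main Result).** *Let $X$ be a real reflexive Banach space, $\Phi\in\Gamma_0(X)$ and $\varepsilon>0$. Then $\tau_\varepsilon(\Phi)$ equals $1$, $2$ or $\aleph_1$ according as $\Phi$ is of type I, II or III. In type III the set $\mathcal S(\Phi)$ is empty, whereas $\bigcap_k\mathcal R(\Psi_k)$ is dense in $\mathcal D(\Phi)$ for every sequence $(\Psi_k)$ of uniform perturbations of $\Phi$, of arbitrary sizes.*

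**Proof of Theorem 4.2.** For the upper bounds, take one, two or $\aleph_1$ values of $s$ in Theorem 4.1 and use Lemma 2.1. In types II and III the same lemma gives $\mathcal S(\Phi)=\emptyset$. Since $\mathcal R(\Psi)$ is never empty, by (C), one perturbation cannot suffice. In type III, the density statement follows from Theorem 3.1(i) and (4), and it rules out every countable family. □

**Proof of Theorem 4.1.** Fix $0<\delta<1$ with $2\delta\le\varepsilon$. By (3), (4) and Lemma 2.1, it suffices to construct functions $G_s\in\Gamma_0(Y)$ with $F\le G_s\le F+2\delta$ such that, for $y\in C\setminus\operatorname{int}C$, the set $\{s:\partial G_s(y)\ne\emptyset\}$ has the stated size. Case (c) is Theorem 3.1(ii).

*Case (a).* This case is an elementary barrier construction; compare [13, Theorem 7.1]. If $C=Y$, take $G_s=F$. Otherwise put $d(y)=\min\{1,\operatorname{dist}(y,Y\setminus C)\}$. This function is continuous on $Y$ and concave on $C$, so

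$$G=F+\delta\big(1-\sqrt d\,\big)$$

belongs to $\Gamma_0(Y)$. Let $y\in C\setminus\operatorname{int}C$ and $a\in\operatorname{int}C$. Then $d(y)=0<d(a)$, and for $0<t<1$

$$G(y+t(a-y))-G(y)\le t\big(F(a)-F(y)\big)-\delta\sqrt{t\,d(a)}.$$

The difference quotients tend to $-\infty$, so $\partial G(y)=\emptyset$. Take $G_s=G$ for all $s$.

*Case (b).* Now $E\ne Y$. We adjoin a discontinuous linear form $u$ to $Y^*$, arrange that all subgradients at a given point have the same $u$-component, and then let $s$ shift this component.

**Lemma 4.3.** *There is a discontinuous linear form $u$ on $E$ whose restriction to each $C_n$ is continuous, and which satisfies $u\le F+1$ on $C$.*

**Proof of Lemma 4.3.** Since $E$ is dense, $|x|_W=\sup_{y\in W}\langle x,y\rangle$ is a norm on $Y^*$, and $|x|_W\le2\|x\|$. If the two norms were equivalent, the bipolar theorem would show that $W$ contains a ball, and then $E=Y$. By the open mapping theorem, $|\cdot|_W$ is therefore incomplete.

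Take a nonconvergent $|\cdot|_W$-Cauchy sequence. It converges uniformly on each $nW$ to a linear form $u$ on $E$, which is bounded on $W$ and continuous on each $C_n$. The form $u$ is discontinuous on $E$, since otherwise its extension to $Y$ would be a limit of the sequence.

Rescale $u$ so that $|u|\le1$ on $W$. The inclusion $C_r\subset rW$ then gives $u(y)\le1+\|y\|+F(y)$ on $C$. Thus the convex function equal to $F+1-u$ on $C$, and to $+\infty$ elsewhere, majorizes $-\|\cdot\|$. By (D), an affine function $\langle x,\cdot\rangle+c$ lies between the two, and evaluation at $0$ gives $c\ge0$. Replacing $u$ by $u+x$ completes the proof. □

**Lemma 4.4.** *There is $G\in\Gamma_0(Y)$ with $F\le G\le F+\delta$ such that, for each $y\in C$, at most one $\gamma\in\mathbb R$ has the following property: for some $x\in Y^*$,*
$$G(z)-G(y)\ge\langle x,z-y\rangle+\gamma\,u(z-y)\qquad\forall z\in C.\tag{6}$$

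Here and below we use, for $s\in[0,1]$, the functions

$$\theta_s(r)=r+s\delta e^{-r}\quad(r\ge0),\qquad\theta_s(+\infty)=+\infty.$$

They are convex and strictly increasing, and $\theta_1$ is strictly convex.

**Proof of Lemma 4.4.** Define $\widehat F$ on $Y\times\mathbb R$ by $\widehat F(y,u(y))=F(y)$ for $y\in C$, and $\widehat F=+\infty$ elsewhere. A convergent sequence on which $F$ is bounded lies in some $C_n$, which is closed and on which $u$ is continuous. Hence $\widehat F\in\Gamma_0(Y\times\mathbb R)$. Let $\varphi=\widehat F^*$, defined on $Y^*\times\mathbb R$.

The discontinuity of $u$ is witnessed by a sequence in $E$. So we can choose points $y_k\in C$, $k\geq 1$, with $y_1=0$, such that $u$ is discontinuous on their linear span. The functions

$$\ell_k(x,\gamma)=\langle x,y_k\rangle+\gamma\,u(y_k)-F(y_k)$$

are continuous affine minorants of $\varphi$, and $\ell_1=0$. Put

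$$\psi_k=\ell_k+\theta_1\circ(\varphi-\ell_k),\qquad\psi=\sum_{k\ge1}2^{-k}\psi_k.$$

Each $\psi_k$ is convex and lower semicontinuous, and $0\le\varphi\le\psi_k\le\varphi+\delta$. The same holds for $\psi$, and therefore $\widehat F-\delta\le\psi^*\le\widehat F$. Define

$$G(y)=\psi^*(y,u(y))+\delta\quad(y\in C),\qquad G=+\infty\ \text{ outside }C.$$

Then $G$ is convex and $F\le G\le F+\delta$. It is lower semicontinuous, again because $u$ is continuous on each $C_n$.

Relation (6) says that $(x,\gamma)\in\partial\psi^*(y,u(y))$, that is, $(x,\gamma)$ minimizes $\psi$ minus the linear form $(y,u(y))$. Suppose that $\xi=(x,\gamma)$ and $\xi'=(x',\gamma')$ both satisfy (6). Then $\psi$ is finite and affine on $[\xi,\xi']$, and hence so is each $\psi_k$. With $g_k=\varphi-\ell_k$, we obtain

$$\frac{\theta_1(g_k(\xi))+\theta_1(g_k(\xi'))}2=\theta_1\Big(g_k\Big(\frac{\xi+\xi'}2\Big)\Big)\le\theta_1\Big(\frac{g_k(\xi)+g_k(\xi')}2\Big).$$

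Strict convexity of $\theta_1$ forces $g_k(\xi)=g_k(\xi')$. For $k=1$ this gives $\varphi(\xi)=\varphi(\xi')$. Consequently $\ell_k(\xi)=\ell_k(\xi')$ for all $k$, which means that

$$(\gamma-\gamma')\,u(y_k)=\langle x'-x,y_k\rangle\qquad\forall k.$$

Since $u$ is discontinuous on the span of the $y_k$, it follows that $\gamma=\gamma'$. □

We return to Case (b). The function $g=G+1-u$ is convex and nonnegative on $C$. Define

$$G_s=u-1+\theta_s\circ g=G+s\delta e^{-g}\quad\text{on }C,\qquad G_s=+\infty\ \text{ outside }C.$$

The second expression gives $F\le G_s\le F+2\delta$. The first shows that $G_s$ is convex and that its restriction to each $C_n$ is lower semicontinuous. As $G_s\ge F$, it follows that $G_s\in\Gamma_0(Y)$.

Let $x\in\partial G_s(y)$, and put $\lambda=\theta_s'(g(y))=1-s\delta e^{-g(y)}>0$. For $z\in C$ and $0<t<1$, the subgradient inequality at $y+t(z-y)$ and the convexity of $g$ give

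$$t\langle x,z-y\rangle\le t\,u(z-y)+\theta_s\big(g(y)+t(g(z)-g(y))\big)-\theta_s(g(y)).$$

Divide by $t$ and let $t\to0$. Since $g(z)-g(y)=G(z)-G(y)-u(z-y)$, we find

$$G(z)-G(y)\ge\Big\langle\frac x\lambda,z-y\Big\rangle+\Big(1-\frac1\lambda\Big)u(z-y)\qquad\forall z\in C.$$

By Lemma 4.4, the point $y$ determines $\lambda$, and therefore $s$. So the sets $\operatorname{Dom}\partial G_s$ are pairwise disjoint. This proves Case (b) and Theorem 4.1. □

We turn to finite families in type III. They cannot destroy existence for all loads, but they can force the minimizers to be large. Given $\Phi$, $\varepsilon$ and a set $U\subset X^*$, let $N(R)$ be the least $N$ for which there are $\Psi_1,\dots,\Psi_N\in\mathcal U_\varepsilon(\Phi)$ with this property: for each $f\in U$, at least one of the functionals $\Psi_i-f$ has no minimizer of norm at most $R$. Unlike [1, Theorem 4.11], we do not require that functional to have a minimizer elsewhere.

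**Theorem 4.5.** *Let $X$ be a real Hilbert space, let $\Phi\in\Gamma_0(X)$ be of type III, and let $\varepsilon>0$. Let $U\subset X^*$ be a bounded open set which meets $\mathcal D(\Phi)$. There are constants $c_1,c_2>0$, depending on $\Phi$, $\varepsilon$ and $U$, such that for all sufficiently large $R$*
$$c_1R^2\le N(R)\le c_2R^2.$$

**Proof of Theorem 4.5.** By (C), we may take $f_0\in U$ in the normalization of Section 2. Choose $\eta>0$ and $M\ge1$ such that $U$ contains the closed ball of radius $\eta$ about $f_0$ and lies in the closed ball of radius $M$ about $f_0$. We identify the Hilbert space $Y$ with its dual. The two bounds come from the next two lemmas.

**Lemma 4.6.** *There is $A>0$ such that, for every $N$ and all $G_1,\dots,G_N\in\mathcal U_\varepsilon(F)$, some $y$ with $\|y\|\le\eta$ satisfies $|\partial G_i|(y)\le A\sqrt N$ for all $i$.*

**Proof of Lemma 4.6.** After adding $\varepsilon$, we have $F\le G_i\le F+2\varepsilon$. For $\lambda>0$ consider the Moreau envelopes [14]

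$$G_i^\lambda(y)=\min_{z\in Y}\Big\{G_i(z)+\frac{\|y-z\|^2}{2\lambda}\Big\}.$$

They are convex and have Lipschitz gradients. They satisfy $0\le G_i^\lambda\le G_i$ and

$$\nabla G_i^\lambda(y)\in\partial G_i\big(y-\lambda\nabla G_i^\lambda(y)\big).\tag{7}$$

Fix $\lambda$ for the moment, and put $\mu=4\varepsilon/\eta^2$. For $w$ in the simplex $\Delta=\{w\in\mathbb R_+^N:\sum w_i=1\}$, let $y=y(w)$ be the minimizer of $\sum w_iG_i^\lambda+\frac\mu2\|\cdot\|^2$, and let $x_i=x_i(w)=\nabla G_i^\lambda(y(w))$. Comparison with the point $0$ and the optimality condition give

$$\|y\|\le\eta,\qquad\sum_iw_ix_i=-\mu y.\tag{8}$$

Strong monotonicity of the gradient yields $\mu\|y(w')-y(w)\|\le\|\sum(w_i'-w_i)x_i(w)\|$. So $y$ and the $x_i$ depend continuously on $w$.

For $a\in C_1$ we have $\langle x_i,a-y\rangle\le G_i^\lambda(a)-G_i^\lambda(y)\le1+2\varepsilon$. Using $|t|=2t^+-t$ and (8), we obtain

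$$\sum_iw_i|\langle x_i,a-y\rangle|\le2+4\varepsilon+\mu\langle y,a-y\rangle\le2+4\varepsilon+\mu\eta.$$

By (5), every unit vector $v$ can be written as $\rho^{-1}((a-y)-(b-y))$ with $a,b\in C_1$. Hence

$$\sum_iw_i|\langle x_i,v\rangle|\le A:=\frac{2(2+4\varepsilon+\mu\eta)}\rho.$$

It follows that $\|\sum\pm w_ix_i\|\le A$ for every choice of signs. Averaging the squares over the signs gives $\sum w_i^2\|x_i\|^2\le A^2$, and so

$$\sum_iw_i\|x_i\|\le A\sqrt N.$$

Thus every $w\in\Delta$ belongs to the closed set $\Delta_i=\{w\in\Delta:\|x_i(w)\|\le A\sqrt N\}$ for some index $i$ with $w_i>0$. The Knaster–Kuratowski–Mazurkiewicz theorem [10] states that closed subsets $\Delta_1,\dots,\Delta_N$ of $\Delta$ with this property have a common point.

Apply this with $\lambda=1/k$. We get weights $w^k$, points $y^k$ and vectors $x_i^k$ which satisfy (8) and $\|x_i^k\|\le A\sqrt N$ for all $i$. By (7), $x_i^k\in\partial G_i(y^k-x_i^k/k)$. Along a subsequence, $w^k\to\bar w$ and each $x_i^k$ converges weakly to some $\bar x_i$. By monotonicity of $\partial G_i$,

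$$\langle x_i^k-x_i^l,\,y^k-y^l\rangle\ge-o(1)\qquad(k,l\to\infty).$$

Multiply by $\bar w_i$ and add. By (8), $\|\sum_i\bar w_ix_i^k+\mu y^k\|\to0$, so we obtain $\mu\|y^k-y^l\|^2\le o(1)$. Hence $y^k$ converges in norm to some $\bar y$ with $\|\bar y\|\le\eta$. Passing to the limit in the subgradient inequalities gives $\bar x_i\in\partial G_i(\bar y)$, and $\|\bar x_i\|\le A\sqrt N$. □

The upper bound uses the familiar method of cutting off nearest points, which goes back to Haugazeau [9]. For related finite obstructions attached to convex sets with empty interior, see Matoušková [12].

**Lemma 4.7.** *There is $A'>0$ such that, for every $R\ge1$, one can find $G_1,\dots,G_N\in\mathcal U_\varepsilon(F)$ with $N\le A'R^2$ and $\max_i|\partial G_i|(y)>R$ whenever $\|y\|\le M$.*

**Proof of Lemma 4.7.** Put

$$\delta=\min(\varepsilon,1),\qquad c=MR+R+2,\qquad w=\frac\delta c,\qquad\Lambda=\frac{5+R(1+M)}{\rho w}.$$

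Then $\Lambda\le(M+6)(M+3)R^2/(\rho\delta)$. Start with the closed convex set

$$K_0=\{y:\ \|y\|\le M,\ F(y)\le MR+1\},$$

which contains $0$. If $K_{i-1}\neq\emptyset$, let $y_i$ be its point of least norm. By Lemma 3.4, choose an affine function $\ell_i\le F$ of slope $\Lambda$ with $\ell_i(y_i)>-1$, and put

$$K_i=K_{i-1}\cap\{\ell_i\le-R-1\}.$$

If $K_i\ne\emptyset$, then $\|y_{i+1}-y_i\|\ge R/\Lambda$. Since $y_{i+1}\in K_{i-1}$, the projection inequality gives

$$\|y_{i+1}\|^2\ge\|y_i\|^2+\|y_{i+1}-y_i\|^2\ge\|y_i\|^2+(R/\Lambda)^2.$$

So the process ends with $K_N=\emptyset$ for some $N\le1+(M\Lambda/R)^2\le A'R^2$, where $A'$ does not depend on $R$.

Define $G_i=w\max(F,\ell_i+c)+(1-w)F$. Then $G_i\in\Gamma_0(Y)$ and $F\le G_i\le F+\delta$. Suppose that $\|y\|\le M$ and $|\partial G_i|(y)\le R$ for all $i$. Then

$$F(y)\le G_1(y)\le G_1(0)+R\|y\|\le1+MR,$$

so $y\in K_0$. As $K_N$ is empty, $\ell_i(y)>-R-1$ for some $i$. For this index, $\ell_i(y)+c>MR+1\ge F(y)$. Lemma 3.3 now gives $w\Lambda\le(4+R(1+M))/\rho$, contrary to the definition of $\Lambda$. □

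We can now finish the proof of Theorem 4.5. By Lemma 4.6 and (4), for any $N$ members of $\mathcal U_\varepsilon(\Phi)$ there is a load in $U$ for which each problem has a minimizer of norm at most $\|x_0\|+A\sqrt N$. Hence

$$N(R)\ge A^{-2}(R-\|x_0\|)^2\qquad\text{for }R\ge\|x_0\|.$$

For the other bound, apply Lemma 4.7 with $R+\|x_0\|$ in place of $R$, and use (4). Loads outside $f_0+Y$ admit no minimizer at all, by Lemma 2.1. Hence $N(R)\le A'(R+\|x_0\|)^2$ for $R\ge1$. □

## 5. Concluding remarks

In a reflexive space, the characterization of [1] can always be restricted to a fixed family of $\aleph_1$ perturbations. If some countable family is enough, then two perturbations are already enough. A single *random* perturbation also suffices, in the following sense. Draw $s$ uniformly from $[0,1]$ in Theorem 4.1. Then for each fixed load $f$, almost surely, $\Psi_s-f$ has a minimizer if and only if $\Phi-f$ is semicoercive.

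Read on the conjugate side, the results give a simultaneous Brøndsted–Rockafellar theorem together with its converse. For a proper convex lower semicontinuous function on a reflexive space, the following are equivalent:

- the affine hull of its domain is closed;
- any two of its uniform perturbations have a common point of subdifferentiability;
- any countably many of them have such a point.

The corresponding property for $\aleph_1$ perturbations holds exactly when the domain has nonempty relative interior.

Several questions are left open. Both halves of Theorem 4.5 use the inner product, and we do not know the order of $N(R)$ in other reflexive spaces. We also do not know whether every infinite-dimensional reflexive space carries a functional of type III. Finally, without reflexivity the subgradients produced in Theorem 3.1(i) would lie only in the bidual, so the lower bound would need a different argument.
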